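# Entrywise Ranking under Adaptive Matchmaking Using Reverse Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating Bradley–Terry–Luce (BTL) scores from pairwise comparisons is a basic task in ranking and preference learning. The entrywise error is well understood when the pairs are fixed in advance. We determine it when an unknown matchmaker chooses each pair after seeing the earlier results. Our estimator, RC-RER, applies reverse experience replay, a technique from online system identification, to Rank Centrality. It has no tuning parameters. For $n$ items with bounded dynamic range, it attains the optimal error $O(\sqrt{\log n/\lambda})$, where $\lambda$ is the sum of the spectral gaps of the matchmaker's conditional pair distributions. The order of the games is essential: every estimator that uses only the win counts, including maximum likelihood, has worst-case error $\Omega(\sqrt{\log^3 n/\lambda})$. If only the final comparison graph is known to have gap $\lambda$, this larger rate is minimax among all estimators.

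## I. Introduction

Ranking from pairwise comparisons is a classical problem in statistics and machine learning, and the BTL model is its standard formulation. Ordering the items, or finding the best $K$, requires control of the error in *every* score. For comparisons on a random graph, maximum likelihood and the spectral method Rank Centrality [1] achieve the optimal entrywise rate [2], [3].

Recent work extends entrywise guarantees to general and semi-random graphs [4]–[7]. These analyses take the outcomes to be independent given the graph. This fails in Swiss tournaments, online games and language-model leaderboards [8], where earlier results decide who plays next. Confidence ellipsoids for adaptive data [9] still apply, but on a graph with spectral gap $\lambda$ they give an error of about $\sqrt{n/\lambda}$. To our knowledge, the optimal entrywise error under an unknown adaptive schedule has remained open.

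A similar dependence arises in system identification, where past noise drives future states. Kowshik et al. [10] remove it by running stochastic gradient descent (SGD) backward through the data, which is called reverse experience replay (RER). Chang and Shahrampour [11] extend the method to a network of agents. We take two ideas from this work. In reverse order, each noise term is multiplied only by earlier data. The variance of the resulting martingale can then be charged to the contraction of the update matrices.

In this paper, we use these ideas to build an optimal estimator for adaptive comparisons, and we prove matching bounds for the settings in which it cannot be used. The resulting minimax rates are below. The two gaps are defined in Section II, and Remark 2 gives the range of parameters.

| The estimator sees | Realized gap $\ge\lambda$ | Predictable gap $\ge\lambda$ |
|---|---|---|
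| the win counts | $\sqrt{\log^3 n/\lambda}$ | $\sqrt{\log^3 n/\lambda}$ |
| the games in order | $\sqrt{\log^3 n/\lambda}$ | $\sqrt{\log n/\lambda}$ |

**Related Work:** The closest result in ranking is due to Yang et al. [6], who let a monotone adversary add edges to a random graph before any outcome is drawn. They recover near-optimal guarantees by reweighting the likelihood. Lee et al. [7] study spectral ranking with semi-random adversaries. Elo ratings are analyzed in [12] for independently drawn pairs. In active ranking [13] the learner chooses the pairs, whereas our learner neither controls nor knows the schedule.

The closest method is the $W$-decorrelation of Deshpande et al. [14] for adaptive linear regression, which they interpret as implicit SGD in reverse. Their exploration condition is a precedent for our predictable gap. Their estimator requires a linear model, and its tuning costs a logarithmic factor in variance. In general linear models, adaptivity can inflate the error of one coordinate by a factor of the square root of the dimension [15]. We find that for comparisons the factor is $\log n$. Running comparisons backward also appears in perfect sampling [16], and Frasca and Hendrickx [17] bound the mean-square drift of a randomized consensus by its initial disagreement.

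## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\mathbf e_i,\ \mathbf 1$ | The $i$-th basis vector and the all-ones vector |
| $\lVert\cdot\rVert$ | The Euclidean norm |
| $\lambda_2(\mathbf L)$ | The second smallest eigenvalue (gap) of a Laplacian $\mathbf L$ |
| $\sigma(x)$ | The logistic function $1/(1+e^{-x})$ |

### B. Ranking under Adaptive Matchmaking

There are $n\ge2$ items with *unknown* scores $\theta\in\mathbb R^n$. Their strengths are $\pi_i\propto e^{\theta_i}$, normalized so that $\sum_i\pi_i=n$. In game $t$, a matchmaker selects two distinct items $i_t,j_t$. We call the winner $a_t$ and the loser $b_t$. The games are adapted to a filtration $(\mathcal F_t)$, and their number $T$ is a finite stopping time. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $(i_t,j_t)$.

**Assumption 1.** The dynamic range is bounded: $\max_{i,j}\pi_i/\pi_j\le\kappa$.

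**Assumption 2.** The outcomes follow the BTL model: $\mathbb P(a_t=i_t\mid\mathcal G_t)=\pi_{i_t}/(\pi_{i_t}+\pi_{j_t})$.

The matchmaker is otherwise arbitrary. It may know $\theta$, randomize, and react to all earlier results.

**Problem Statement:** Given the record $(a_t,b_t)_{t\le T}$, we seek $\hat\theta$ with small entrywise error
$$\operatorname{err}(\hat\theta):=\max_{i,j}\big|(\hat\theta_i-\hat\theta_j)-(\theta_i-\theta_j)\big|=2\min_{c\in\mathbb R}\|\hat\theta-\theta-c\mathbf 1\|_\infty .$$
An estimator is *count-based* if it uses the record only through the number of times each item beat each other item. Maximum likelihood, Rank Centrality and their graph-reweighted versions are count-based.

**Comparison Structure:** Let $\mathbf z_t=\mathbf e_{i_t}-\mathbf e_{j_t}$, $\mathbf L_t=\mathbf z_t\mathbf z_t^\top$ and $\mathbf L=\sum_{t\le T}\mathbf L_t$. The *realized gap* and the *predictable gap* are
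$$\lambda_{\rm real}:=\lambda_2(\mathbf L),\qquad \lambda_{\rm pred}:=\sum_{t\le T}\mu_t,\qquad\text{where }\mu_t:=\lambda_2\big(\mathbb E[\mathbf L_t\mid\mathcal F_{t-1}]\big).$$
Taking traces shows that $0\le\mu_t\le 2/(n-1)$. A uniformly random pair attains the upper bound. Neither the filtration nor the $\mu_t$ are given to the estimator.

We use the following matrix Chernoff bound [18, Thm. 3.1]. If $\mathbf Y_t$ are adapted $n\times n$ Laplacians of norm at most $2$, then for every $\lambda>0$,
$$\mathbb P\Big(\lambda_2\Big(\sum_t\mathbb E[\mathbf Y_t\mid\mathcal F_{t-1}]\Big)\ge\lambda\ \text{ and }\ \lambda_2\Big(\sum_t\mathbf Y_t\Big)\le\frac\lambda2\Big)\le ne^{-\lambda/16}.\tag{1}$$
The gap is superadditive on Laplacians. Hence, outside an event of this probability, $\lambda_{\rm pred}\ge\lambda$ implies $\lambda_{\rm real}\ge\lambda/2$.

## III. Algorithm and Theoretical Results

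### A. Forward and Reverse Passes

Consider a stochastic version of Rank Centrality in which the loser of game $t$ hands a fraction $\gamma_t$ of its rating to the winner:
$$\mathbf p\leftarrow(\mathbf I+\gamma_t\mathbf Q_t)\mathbf p,\qquad \mathbf Q_t:=(\mathbf e_{a_t}-\mathbf e_{b_t})\mathbf e_{b_t}^\top .$$
This update is linear in $\mathbf p$. It also fixes $\pi$ in expectation, since for the pair $\{j,l\}$,
$$\mathbb E[\mathbf Q_t\pi\mid\mathcal G_t]=\frac{\pi_j\pi_l}{\pi_j+\pi_l}\big((\mathbf e_j-\mathbf e_l)+(\mathbf e_l-\mathbf e_j)\big)=0.\tag{2}$$
In chronological order, the noise $\mathbf Q_t\pi$ is multiplied by the matrices of later games, which the matchmaker chose after seeing that noise.

Suppose instead that we start from $\mathbf 1$ and replay games $\tau,\tau-1,\dots,1$. With $\mathbf H_t:=(\mathbf I+\gamma_1\mathbf Q_1)\cdots(\mathbf I+\gamma_t\mathbf Q_t)$ and $\mathbf H_0:=\mathbf I$, the result is $\mathbf H_\tau\mathbf 1$, and
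$$\mathbf H_\tau\mathbf 1-\pi=\mathbf H_\tau(\mathbf 1-\pi)+\sum_{t\le\tau}\gamma_t\mathbf H_{t-1}\mathbf Q_t\pi.\tag{3}$$
If $\gamma_t$ depends only on earlier games, the sum is a martingale for every matchmaker.

### B. Rank Centrality with Reverse Experience Replay

It remains to choose $\gamma_t$ and $\tau$. We cannot tie the step sizes to the index $t$, because the matchmaker can insert any number of useless games anywhere.

**Gossip Form:** Row $i$ of $\mathbf H_t$, written $\mathbf r_t=\mathbf H_t^\top\mathbf e_i$, can be computed forward in time. In game $t$ the loser moves its entry a fraction $\gamma_t$ toward the winner's entry. This is a gossip protocol on the items. At consensus, coordinate $i$ of the first term in (3) vanishes.

**Step Sizes:** We measure progress by the disagreement $u_t:=\min_c\|\mathbf r_t-c\mathbf 1\|$, and we increase the step size as the disagreement falls. A parameter $\eta$ sets the scale. Smaller values give less noise, so Algorithm 1 keeps the smallest value for which consensus is reached.

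---

**Algorithm 1: RC-RER**

**Require:** the record $(a_t,b_t)_{t\le T}$.

For each item $i\in[n]$:

1. Set $\hat\pi_i=1$.
2. For $k=1,\dots,\lfloor\log_2T\rfloor$, perform the following *run* with $\eta=2^{-k}$.
   - Set $\mathbf r_0=\mathbf e_i$.
   - For $t=1,\dots,T$, set
$$\gamma_t=\frac{\eta}{2\eta+u_{t-1}},\qquad \mathbf r_t=\mathbf r_{t-1}+\gamma_t\big(r_{t-1}(a_t)-r_{t-1}(b_t)\big)\mathbf e_{b_t}.$$
   - At the first time $\tau$ with $u_\tau\le\eta/\sqrt n$, if there is one, *stop* the run and overwrite $\hat\pi_i$ with $\langle\mathbf r_\tau,\mathbf 1\rangle=[\mathbf H_\tau\mathbf 1]_i$.
3. Output $\hat\theta_i=\log\hat\pi_i$.

---

Each game changes one entry of $\mathbf r_t$. By maintaining the sum and the sum of squares of the entries, a run takes $O(n+T)$ arithmetic operations.

### C. Theoretical Guarantees

Our main result does not depend on the number of games or on the degrees of the graph.

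**Theorem 1.** *Let Assumptions 1–2 hold. Fix $\delta\in(0,1)$, put $\ell=\log(7n/\delta)$, and let $\lambda\ge10^6\kappa^{10}\ell$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\operatorname{err}(\hat\theta)\le10^3\kappa^5\sqrt{\frac{\ell}{\lambda}}\qquad\text{whenever }\lambda_{\rm pred}\ge\lambda .$$

**Remark 1.** The algorithm uses none of $\lambda,\kappa,\delta$. The predictable gap is needed only to show that a run stops. A run that stops obeys the error bound (7) under *every* matchmaker, which gives valid confidence intervals when $\kappa$ is known. We have not optimized the constants or the powers of $\kappa$.

When only the realized gap is large, we use the maximum likelihood estimator $\hat\theta^{\rm ML}$ over the box $[0,\log\kappa]^n$.

**Theorem 2.** *Let Assumptions 1–2 hold, and fix $\lambda>0$ and $\delta\in(0,1)$. Put $\ell'=\log\big(2n(1+T/\lambda)/\delta\big)$. With probability at least $1-\delta$,*
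$$\operatorname{err}(\hat\theta^{\rm ML})\le20\kappa\,(\log_2n)\sqrt{\frac{\ell'}{\lambda}}\qquad\text{whenever }\lambda_{\rm real}\ge\lambda .$$

Both theorems are sharp in $n$ and $\lambda$. In the next result, estimators may be randomized and may know $\kappa$ and $\lambda$.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda\ge\log n$ and $\kappa>1$, and put $\varepsilon_p=\min\{c\sqrt{\log^p n/\lambda},\,\log\kappa\}$. An instance is a score vector and a matchmaker satisfying Assumptions 1–2 with $T\le64n\lambda$.*

*(a) Every estimator has $\operatorname{err}\ge\varepsilon_3$ with probability at least $1/3$ on some instance where $\lambda_{\rm real}\ge\lambda$ surely.*

*(b) Every count-based estimator has $\operatorname{err}\ge\varepsilon_3$ with probability at least $1/3$ on some instance where $\min\{\lambda_{\rm real},\lambda_{\rm pred}\}\ge\lambda$ surely.*

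*(c) Every estimator has $\operatorname{err}\ge\varepsilon_1$ with probability at least $1/3$ on some instance where $\lambda_{\rm pred}\ge\lambda$ surely.*

**Remark 2.** Fix $\kappa>1$ and $A\ge2$, and let $n$ be large, $\lambda\ge\log^3n$ and $T\le n^A\lambda$. Then Theorems 1–3 and (1) give all four entries of the table in Section I, up to constants depending on $\kappa$ and $A$. The entry $\sqrt{\log n/\lambda}$ needs only $\lambda\gtrsim_\kappa\log n$ and no bound on $T$.

**Remark 3.** The win counts are a sufficient statistic when the matchmaker is known. Part (b) shows that when it is unknown, discarding the order can multiply the required number of games by $\log^2n$. The matchmakers in (a) and (b) adapt only once, and they use their knowledge of $\theta$.

## IV. Examples

We illustrate Theorem 1 on three kinds of schedule, treating $\kappa$ as a constant.

**Adaptive Monotone Adversary:** Before each game, an adversary either chooses the pair or calls for a fresh uniformly random pair. It must make $m$ such calls in total, and the record does not show which games they were. Then $\lambda_{\rm pred}\ge2m/(n-1)$. For $m\gtrsim n\log n$, the error is $O(\sqrt{n\log n/m})$, however many games the adversary adds. If the $K$-th and $(K+1)$-th scores differ by $\Delta$, the top $K$ items are recovered once $m\gtrsim n\log n/\Delta^2$. This is the optimal order even without an adversary [2].

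**Rating-Based Matchmaking:** Suppose that the matchmaker favors pairs with close current ratings but gives every pair probability at least $\alpha/\binom n2$. Then $\lambda_{\rm pred}\ge2\alpha T/(n-1)$. Such a floor is not necessary. Drawing a uniform edge from a bounded-degree expander gives $\lambda_{\rm pred}\gtrsim T/n$, even if the expander is chosen anew after every game.

**Fixed Schedules:** Suppose that the pairs are fixed in advance with $\lambda_2(\mathbf L)\ge\lambda$, as they are in [6] once the graph is drawn. Give the games independent uniform keys in $[0,1]$ and sort by key. Assumption 2 holds for the filtration generated by the sorted games, and $\mu_t$ is at least $1/T$ times the gap of the remaining games.

By (1) and Hoeffding's inequality, with probability at least $1-2ne^{-\lambda/48}$ the games with key above $2/3$ have gap at least $\lambda/6$ and number at most $T/2$. Then $\lambda_{\rm pred}\ge\lambda/12$, and for $\lambda\gtrsim\log n$ the error is $O(\sqrt{\log n/\lambda})$. Comparing with Theorems 2 and 3(a), adaptivity costs a factor of order $\log n$ in error at a given realized gap.

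## V. Conclusion

We determined the minimax entrywise error of BTL estimation under unknown adaptive matchmaking, for bounded dynamic range. Reverse replay recovers the rate of independent sampling whenever the predictable gap is large, and no count-based method can do so. The sharp dependence on $\kappa$ remains open. So does the best rate of count-based methods in the special case where the exploration is uniform over all pairs.

## VI. Appendix

The lemmas used here are stated and proved in Section VII.

### A. Notations and Proof Sketch

Fix an item $i$ and a run with $\eta\le1/2$. Put $\tau=\infty$ if the run does not stop, and let $\tau'=\min\{\tau,T\}$. This is a stopping time, and $u_{t-1}>\eta/\sqrt n$ for $1\le t\le\tau'$. For these $t$, define
$$\rho_t:=\frac{\langle\mathbf z_t,\mathbf r_{t-1}\rangle^2}{u_{t-1}^2}\in[0,2],\qquad R:=\sum_{t\le\tau'}\rho_t,\qquad M_t:=\langle\pi,\mathbf r_t-\mathbf r_0\rangle,\qquad B:=\frac{65\kappa^4}{\eta}.$$
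Note that $\rho_t$ is $\mathcal G_t$-measurable.

The proof of Theorem 1 rests on the bound $R\le B$, which holds with high probability because each game lowers a potential by an amount proportional to $\rho_t$ on average. We use this bound twice. It limits the variance of $M_{\tau'}$ to order $\eta^2B$. It also forces the run to stop, since $\rho_t$ has conditional mean at least $\mu_t$.

### B. Proof of the Main Theorem

Let $\log n\le x\le1/\eta$. By Lemmas 4–6, with probability at least $1-4e^{-x}$,
$$R\le B,\qquad |M_{\tau'}|\le\kappa\pi_i\eta\sqrt{2Bx},\qquad \sum_{t\le\tau'}\mu_t\le2R+4x.\tag{4}$$
We work on this event. If the run stops, its error splits as
$$\langle\mathbf r_\tau,\mathbf 1\rangle-\pi_i=\langle\mathbf r_\tau,\mathbf 1-\pi\rangle+M_\tau.\tag{5}$$

**(I) The bias term.** The vector $\mathbf 1-\pi$ is orthogonal to $\mathbf 1$, and its entries are at most $\max_j\pi_j\le\kappa\pi_i$ in absolute value. Hence
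$$|\langle\mathbf r_\tau,\mathbf 1-\pi\rangle|\le u_\tau\|\mathbf 1-\pi\|\le\kappa\pi_i\eta.\tag{6}$$

**(II) The noise term.** By (4), $|M_\tau|\le\kappa^3\pi_i\sqrt{130\eta x}$. Also $\eta\le\sqrt{\eta x}$, because $x\ge\log2>\eta$. Together with (5) and (6), this gives
$$\Big|\frac{\langle\mathbf r_\tau,\mathbf 1\rangle}{\pi_i}-1\Big|\le13\kappa^3\sqrt{\eta x}.\tag{7}$$

**(III) Stopping.** If the run does not stop, then $\tau'=T$, and (4) gives
$$\lambda_{\rm pred}\le2B+4x\le134\kappa^4/\eta.\tag{8}$$

**(IV) The selected run.** Let $k_0$ be the largest integer with $2^{k_0}\le\lambda/(135\kappa^4)$. Then $2^{k_0}>\lambda/(270\kappa^4)\ge\ell>2$. For every item and every integer $j\ge0$, apply the above with
$$\eta=2^{-k_0-j},\qquad x=\ell+j.$$
This is allowed, because $\ell+j\le2^j\ell$ gives $\eta x\le2^{-k_0}\ell\le1$. The total failure probability is at most $4n\sum_{j\ge0}e^{-\ell-j}\le\delta$.

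Suppose that no failure occurs and $\lambda_{\rm pred}\ge\lambda$. Then $\lambda\le2T$, so the algorithm performs the run $k_0$. That run stops, since otherwise (8) would be violated. The final $\hat\pi_i$ therefore comes from a run with $k\ge k_0$, and (7) yields
$$|\hat\pi_i/\pi_i-1|\le13\kappa^3\sqrt{2^{-k_0}\ell}\le214\kappa^5\sqrt{\ell/\lambda}\le\tfrac12\qquad\text{for all }i.$$
Since $|\log(1+y)|\le2|y|$ for $|y|\le1/2$, we obtain $\operatorname{err}(\hat\theta)\le856\kappa^5\sqrt{\ell/\lambda}$. ∎

### C. Proof of Theorem 2

Shift $\theta$ so that it lies in $[0,\log\kappa]^n$. Write $\zeta=\hat\theta^{\rm ML}-\theta$, with sorted entries $\zeta_{(1)}\ge\dots\ge\zeta_{(n)}$. Put $m=\lfloor n/2\rfloor$ and $\beta=10\kappa\sqrt{\ell'/\lambda}$.

On the event of Lemma 7, if $\lambda_{\rm real}\ge\lambda$, then $\zeta_{(j)}-\zeta_{(j')}\le\beta$ for all $j\le m$, where $j'=\min\{2j,m\}+1$. Starting from $j=1$, the map $j\mapsto j'$ reaches $m+1$ in $\lfloor\log_2(m+1)\rfloor\le\log_2n$ steps. Thus $\zeta_{(1)}-\zeta_{(m+1)}\le\beta\log_2n$.

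The second inequality of Lemma 7 gives $\zeta_{(n-m)}-\zeta_{(n)}\le\beta\log_2n$ in the same way. Since $n-m\le m+1$, we conclude that $\operatorname{err}(\hat\theta^{\rm ML})=\zeta_{(1)}-\zeta_{(n)}\le2\beta\log_2n$. ∎

### D. Proof of Theorem 3

For (a) and (b), the matchmaker finds pairs whose early results conceal a score difference $\epsilon$. It then stacks them in trees, so that the concealed differences add up while the graph stays well connected. Set
$$K=2\lceil8\lambda\rceil,\quad H=\lfloor\tfrac12\log_4n\rfloor,\quad\omega=n^{-1/4},\quad\epsilon=\min\Big\{\sqrt{\frac{\log n}{100K}},\ \frac{\log\kappa}{2H}\Big\}.$$
Then $16\lambda\le K\le18\lambda$, and $2H\epsilon\ge\varepsilon_3$ if $c$ is small enough.

**(I) The prior.** One item is a hub with score $0$. The others form $\lfloor(n-1)/2\rfloor$ fixed *couples*, each with a *head* and a *tail*. A leftover item, if any, has score $0$. Each couple receives an independent uniform type $(s,h)\in\{\pm1\}\times[H]$. Its head has score $sh\epsilon$ and its tail has score $s(h-1)\epsilon$. Assumption 1 holds because $2H\epsilon\le\log\kappa$.

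**(II) The first batch.** Each couple plays $K$ games, in a fixed order. Their outcome sequence $Y$ has the law $p$ under which the head wins each game with probability $\sigma(s\epsilon)$. Let $q$ be the corresponding law with winning probability $1/2$ for part (a), and $\sigma(-s\epsilon)$ for part (b). The matchmaker *marks* the couple with probability $\min\{1,\omega q(Y)/p(Y)\}$.

**(III) The graph.** Take two complete $4$-ary trees, labelled $s=+1$ and $s=-1$, with leaves at height $1$ and roots at height $H$. Fill the nodes at height $h$ in tree $s$ with distinct marked couples of type $(s,h)$, choosing uniformly among all such fillings. If no filling exists, use no trees. Let $G$ be the graph that joins

- the head and tail of every couple;
- the tail of each internal node to the heads of its four children;
- the hub to the tail of each leaf, and to every other item outside the trees.

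It has $N\le2n$ edges, and its gap is at least $1/8$ by Lemma 8. Apart from the couple edges, every edge touching a tree joins two items of equal score.

**(IV) The second batch.** For (a), play $K$ games on each non-couple edge of $G$, in lexicographic order.

For (b), first play $KN/2$ games on independent uniform edges of $G$. Then add games until every edge has at least $K$ games in this batch. We include $G$ in the filtration at the end of the first batch. Each random game then has $\mu_t\ge1/(8N)$, so $\lambda_{\rm pred}\ge K/16\ge\lambda$. Let $\mathcal E$ be the event that every edge gets exactly $K$ games in this batch. A Chernoff bound gives $\mathbb P(\mathcal E^c\mid G)\le2ne^{-K/6}=o(1)$.

In both cases $\lambda_{\rm real}\ge K/8\ge\lambda$ and $T\le3.5nK\le64n\lambda$.

**(V) Symmetry.** By Lemma 9, at a cost of $1/n$ in total variation, we may use an ideal experiment. In it, the marks are independent Bernoulli$(\omega)$ variables, independent of the types, and marked couples have $Y\sim q$.

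The number of marked couples of each type is then binomial with mean at least $n^{3/4}/(6H)$, and at most $4^H\le\sqrt n$ are needed. By Chebyshev's inequality and a union bound over the types, a filling exists with probability $1-o(1)$.

Let $\mathcal C$ be a configuration of types, marks and a filling. Form $\mathcal C'$ by exchanging the types of the couples at corresponding nodes of the two trees, and exchanging the labels of the trees. This involution preserves the number of marked couples of each type, and hence the number of fillings. So $\mathcal C$ and $\mathcal C'$ are equally likely.

The two configurations give the same graph $G$, and therefore the same law of the schedule. Games that do not touch the trees have the same law under both. Games on non-couple edges touching the trees are fair under both. It remains to consider the couples in the trees.

- In (a), their games are fair under both configurations. The entire record thus has the same law.
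- In (b), on $\mathcal E$, the number of wins of a head over its tail is a sum of independent $\mathrm{Bin}(K,\sigma(-s\epsilon))$ and $\mathrm{Bin}(K,\sigma(s\epsilon))$ variables. This law does not depend on $s$. The win counts thus have the same law on $\mathcal E$.

The score difference between the heads of the two roots is $2H\epsilon$ under $\mathcal C$ and $-2H\epsilon$ under $\mathcal C'$. Any output has error at least $2H\epsilon$ under one of them. Averaged over the prior, the estimator therefore has error at least $\varepsilon_3$ with probability at least $1/2-o(1)$. For large $n$, some fixed assignment of types makes this probability at least $1/3$. This proves (a) and (b).

**(VI) Part (c).** This is the usual Fano argument, as in [2]. Play $T=\lceil\lambda(n-1)/2\rceil\le\lambda n$ independent uniform pairs, so that $\lambda_{\rm pred}\ge\lambda$. Consider the $n$ score vectors $\varepsilon_1\mathbf e_i$, with $c\le1$.

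Bernoulli laws with logits $y$ and $y'$ have Kullback–Leibler divergence at most $(y-y')^2/8$. Each hypothesis therefore has divergence at most $(2T/n)\varepsilon_1^2/8\le\frac14\log n$ from $\theta=0$. By Fano's inequality, for $n\ge16$ every test misidentifies a uniformly chosen $i$ with probability at least $1/2$. An estimate with error below $\varepsilon_1$ identifies $i$ as its largest coordinate. ∎

## VII. Supplementary Material

### A. Bounds for a Single Run

We use the notation of Section VI-A and stop all processes at $\tau'$. Two standard facts are used repeatedly. Hoeffding's lemma states that $|X|\le b$ implies $\mathbb Ee^{sX}\le e^{s\mathbb EX+s^2b^2/2}$. Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

**Lemma 4.** *If $\log n\le x\le1/\eta$, then $\mathbb P(R>B)\le e^{-x}$.*

*Proof.* Let $w_j=\pi_j/\min_l\pi_l\in[1,\kappa]$, and define
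$$v_t:=\min_c\sum_jw_j\big(r_t(j)-c\big)^2,\qquad f(y):=\frac{\sqrt y}{\eta}+\log y.$$
Then $u_t^2\le v_t\le\kappa u_t^2$, and $f$ is increasing and concave.

Fix $t\le\tau'$ and condition on $\mathcal G_t$. Write $\mathbf r,u,v,\gamma$ for $\mathbf r_{t-1},u_{t-1},v_{t-1},\gamma_t$. The update commutes with adding a multiple of $\mathbf 1$, so we may assume that the minimum defining $v$ is attained at $c=0$. Let $D_t$ be the change in $\sum_jw_jr(j)^2$ caused by the game. Then $v_t-v\le D_t$.

For the pair $\{j,l\}$, with $\Delta=r(j)-r(l)$,
$$D_t=\begin{cases}w_l\gamma\Delta\,\big(2r(l)+\gamma\Delta\big)&\text{with probability }w_j/(w_j+w_l),\\ -w_j\gamma\Delta\,\big(2r(j)-\gamma\Delta\big)&\text{with probability }w_l/(w_j+w_l).\end{cases}$$
Since $\gamma\le1/2$ and $w_jw_l/(w_j+w_l)\ge1/2$,
$$\mathbb E[D_t\mid\mathcal G_t]=-2\gamma(1-\gamma)\frac{w_jw_l}{w_j+w_l}\Delta^2\le-\frac{\gamma\Delta^2}{2}.$$
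Each bracket in $D_t$ is twice a convex combination of $r(j)$ and $r(l)$, and both entries are at most $\sqrt v$ in absolute value. Hence $|D_t|\le2\kappa\gamma|\Delta|\sqrt v$.

Put $X_t=f'(v)D_t$. The choice of step size gives
$$\gamma f'(v)=\frac1{2v}\cdot\frac{\sqrt v+2\eta}{u+2\eta}\in\Big[\frac1{2v},\ \frac1{2u\sqrt v}\Big].$$
It follows that $\mathbb E[X_t\mid\mathcal G_t]\le-\rho_t/(4\kappa)$ and $|X_t|\le\kappa\sqrt{\rho_t}$. By Hoeffding's lemma with parameter $1/(4\kappa^3)$, the process
$$\exp\Big(\frac1{4\kappa^3}\sum_{s\le t}X_s+\frac1{32\kappa^4}\sum_{s\le t}\rho_s\Big)$$
is a supermartingale.

For $s<\tau'$ we have $v_s>0$, and concavity gives $f(v_s)-f(v_{s-1})\le X_s$. By Ville's inequality, with probability at least $1-e^{-x}$, for all $t<\tau'$,
$$\sum_{s\le t}\rho_s\le32\kappa^4x+8\kappa\big(f(v_0)-f(v_t)\big).$$
Here $v_0\le\kappa$ and $v_t\ge\eta^2/n$. Using $2\log y\le y$ and $\log n\le1/\eta$,
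$$f(v_0)-f(v_t)\le\frac{\sqrt\kappa}{\eta}+\log\kappa+\log n+2\log\frac1\eta\le\frac{4\sqrt\kappa}{\eta}.$$
Thus $\sum_{s<\tau'}\rho_s\le64\kappa^4/\eta$. The last game adds at most $2\le1/\eta$. ∎

**Lemma 5.** *For $x>0$, $\ \mathbb P\big(R\le B\text{ and }|M_{\tau'}|>\kappa\pi_i\eta\sqrt{2Bx}\big)\le2e^{-x}$.*

*Proof.* The increments of $M_t$ are
$$\gamma_t\mathbf r_{t-1}^\top\mathbf Q_t\pi=\gamma_t\pi_{b_t}\big(r_{t-1}(a_t)-r_{t-1}(b_t)\big).$$
By (2), they have mean zero given $\mathcal G_t$. Since $\gamma_t\le\eta/u_{t-1}$, they are at most $b\sqrt{\rho_t}$ in absolute value, where $b=\kappa\pi_i\eta$. By Hoeffding's lemma, $\exp\big(\pm yM_t-\frac12y^2b^2\sum_{s\le t}\rho_s\big)$ is a supermartingale for each sign and every $y>0$. Apply Ville's inequality with $y=\sqrt{2x/B}/b$. ∎

**Lemma 6.** *For $x>0$, $\ \mathbb P\big(\sum_{t\le\tau'}\mu_t>2R+4x\big)\le e^{-x}$.*

*Proof.* The vector $\mathbf r_{t-1}$ is $\mathcal F_{t-1}$-measurable, so for $t\le\tau'$,
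$$\mathbb E[\rho_t\mid\mathcal F_{t-1}]=\frac{\mathbf r_{t-1}^\top\mathbb E[\mathbf L_t\mid\mathcal F_{t-1}]\,\mathbf r_{t-1}}{u_{t-1}^2}\ge\mu_t.$$
For $\rho\in[0,2]$ we have $e^{-\rho/2}\le1-\rho/4$. Hence $\exp\sum_{s\le t}(\mu_s/4-\rho_s/2)$ is a supermartingale, and Ville's inequality gives the claim. ∎

### B. Level Sets of the Likelihood Error

The next lemma adapts the De Giorgi–Stampacchia truncation method from elliptic regularity. We use the notation of Section VI-C.

**Lemma 7.** *With probability at least $1-\delta$, if $\lambda_{\rm real}\ge\lambda$, then for all integers $1\le s\le n/2$ and $s/2\le j\le s$,*
$$\zeta_{(j)}-\zeta_{(s+1)}\le\beta\qquad\text{and}\qquad\zeta_{(n-s)}-\zeta_{(n+1-j)}\le\beta.$$

*Proof.* Let $y_t$ indicate that $i_t$ wins. The negative log-likelihood $\mathcal L$ has gradient
$$\nabla\mathcal L(\vartheta)=\sum_t\big(\sigma(\mathbf z_t^\top\vartheta)-y_t\big)\mathbf z_t,$$
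which is orthogonal to $\mathbf 1$. Put $\xi=-\nabla\mathcal L(\theta)$.

We use the self-normalized bound [9, Thm. 1]. Let $\mathbf x_t$ be predictable vectors, let $\nu_t$ be conditionally centered variables with sub-Gaussian variance proxy $1/4$, and let $\mathbf V_t=\lambda\mathbf I+\sum_{l\le t}\mathbf x_l\mathbf x_l^\top$. Then, with probability at least $1-\delta'$, for all $t$,
$$\Big\|\mathbf V_t^{-1/2}\sum_{l\le t}\nu_l\mathbf x_l\Big\|^2\le\frac14\log\det(\mathbf V_t/\lambda)+\frac12\log\frac1{\delta'}.$$
Apply this to the restriction of $\mathbf z_t$ to each nonempty $S\subseteq[n]$, with $\delta'=(\delta/2n)^{|S|}$. These probabilities sum to at most $\delta$. The diagonal entries of $\mathbf L$ are at most $T$, so Hadamard's inequality gives
$$\big\|(\mathbf L_{SS}+\lambda\mathbf I)^{-1/2}\xi_S\big\|^2\le|S|\,\ell'/2\qquad\text{for all }S.\tag{9}$$

Let $\psi(y)=\max\{y-\zeta_{(s+1)},0\}$, and let $\mathbf g=\psi(\zeta)$ entrywise. The function $\psi$ is nondecreasing and $1$-Lipschitz. Each entry of $\hat\theta^{\rm ML}-\mathbf g+\psi(0)\mathbf 1$ therefore lies between the corresponding entries of $\hat\theta^{\rm ML}$ and $\theta$, so this vector is in the box. First-order optimality gives $\langle\nabla\mathcal L(\hat\theta^{\rm ML}),\mathbf g\rangle\le0$.

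The same properties of $\psi$ give $(\mathbf z_t^\top\zeta)(\mathbf z_t^\top\mathbf g)\ge(\mathbf z_t^\top\mathbf g)^2$. Also $\sigma'\ge1/(4\kappa)$ on $[-\log\kappa,\log\kappa]$. By the mean value theorem,
$$\langle\xi,\mathbf g\rangle\ge\langle\nabla\mathcal L(\hat\theta^{\rm ML})-\nabla\mathcal L(\theta),\mathbf g\rangle\ge\frac{\mathbf g^\top\mathbf L\mathbf g}{4\kappa}.\tag{10}$$

The vector $\mathbf g$ is supported on at most $s\le n/2$ items, so $\mathbf g^\top\mathbf L\mathbf g\ge\lambda\|\mathbf g\|^2/2$. By (9) and Cauchy–Schwarz,
$$\langle\xi,\mathbf g\rangle^2\le\frac{s\ell'}2\,\mathbf g^\top(\mathbf L+\lambda\mathbf I)\mathbf g\le\frac{3s\ell'}2\,\mathbf g^\top\mathbf L\mathbf g.$$
With (10), this gives $\mathbf g^\top\mathbf L\mathbf g\le24\kappa^2s\ell'$. Therefore
$$\frac s2\big(\zeta_{(j)}-\zeta_{(s+1)}\big)^2\le\|\mathbf g\|^2\le\frac{48\kappa^2s\ell'}{\lambda},$$
which implies the first inequality. The second follows by the same argument with $\psi(y)=\min\{y-\zeta_{(n-s)},0\}$. ∎

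### C. Properties of the Hard Instance

**Lemma 8.** *The Laplacian $\mathbf L_G$ of the graph in Section VI-D has $\lambda_2(\mathbf L_G)\ge1/8$.*

*Proof.* Define $\phi$ to be $0$ at the hub and $1$ at every other item outside the trees. At height $h$, let it be $2^h$ at a tail and $\frac85 2^h$ at a head. Direct calculation gives the following ratios.

| Item $a$ | $(\mathbf L_G\phi)_a/\phi_a$ |
|---|---|
| Head of a root | $3/8$ |
| Any other head in a tree | $1/8$ |
| Tail of a leaf | $2/5$ |
| Any other tail in a tree | $1/5$ |
| Non-hub item outside the trees | $1$ |

Take any vector $\mathbf x$ and shift it to vanish at the hub. Put $\chi_a=x_a^2/\phi_a$ away from the hub and $\chi=0$ at the hub. Every edge $\{a,b\}$ satisfies
$$(x_a-x_b)^2\ge(\phi_a-\phi_b)(\chi_a-\chi_b).$$
This is an equality on hub edges, and follows from the AM–GM inequality on the others. Summing over the edges,
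$$\mathbf x^\top\mathbf L_G\mathbf x\ge\chi^\top\mathbf L_G\phi\ge\tfrac18\|\mathbf x\|^2\ge\tfrac18\min_c\|\mathbf x-c\mathbf 1\|^2.\qquad∎$$

**Lemma 9.** *Define the ideal experiment as follows. Independently for each couple, draw a mark with probability $\omega$. Then draw $Y$ from $q$ if the couple is marked, and from the normalization of $(p-\omega q)_+$ otherwise. Leave all later steps unchanged. The real and ideal experiments are within $1/n$ in total variation.*

*Proof.* Fix a couple and its type. The real experiment gives mass $\min\{p,\omega q\}$ to marked outcomes and $(p-\omega q)_+$ to unmarked outcomes. The latter has total mass at least $1-\omega$, so the ideal law exceeds the real law only on marked outcomes. Their distance is therefore
$$\sum_Y\big(\omega q(Y)-p(Y)\big)_+\le q\Big(\log\frac qp>\frac14\log n\Big).$$
Under $q$, the log-likelihood ratio is a sum of $K$ independent terms. Each has range at most $2\epsilon$ and mean at most $\epsilon^2/2$. Since $K\epsilon^2\le(\log n)/100$, Hoeffding's inequality bounds the right side by
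$$\exp\Big(-\frac{2(\frac15\log n)^2}{4K\epsilon^2}\Big)\le n^{-2}.$$
Summing over the couples gives at most $1/n$. The later steps apply the same Markov kernel in both experiments, so they cannot increase the distance. ∎
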